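\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\EXPTIME}{\textsc{ExpTime}}
\newcommand{\UHF}{\mathit{UHF}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\w}[1]{\mathtt{#1}}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\tile}{\mathit{tile}}
\newcommand{\near}{\mathit{near}}
\newcommand{\start}{\mathit{start}}

\title{Horn Multimodal Logics with Reflexive, Symmetric\\ and Transitive Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider modal logics with at least two accessibility relations over classes of frames defined by equality-free universal Horn formulas. Such logics can be undecidable even when all relations are transitive. We determine exactly which requirements of reflexivity, symmetry and transitivity on the individual relations rule this out. There are four cases: all relations are reflexive; there are two relations, one symmetric and the other reflexive; there are two relations, both symmetric and transitive; there are three relations, one symmetric and the other two equivalences. In these cases local and global satisfiability over arbitrary models are in \EXPTIME{} for each fixed Horn formula. In every other case, some Horn formula makes both problems undecidable, over arbitrary as well as over finite models. This happens, for example, with one transitive relation and one equivalence relation.
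\end{abstract}

\section{Introduction}

Multimodal logic has a pair of operators $\Diamond_i,\square_i$ for each of the binary relations $R_1,\dots,R_k$ of a Kripke frame. The formula $\Diamond_i\varphi$ says that $\varphi$ holds at some $R_i$-successor of the current world, and $\square_i\varphi$ says that it holds at all of them.

Applications usually restrict the frames in two ways. First, each relation has properties that reflect its meaning: time is transitive, and often reflexive, while indistinguishability for an agent is an equivalence. Second, the relations interact. Many restrictions of both kinds can be written as universal Horn formulas. We ask which restrictions of the first kind guarantee decidability, whatever Horn interaction is added to them.

The case of one relation is well understood. A universal first-order frame condition can make satisfiability undecidable \cite{HS11}, even if it has only three variables \cite{KMO11}, and one cannot tell algorithmically which conditions do so \cite{M26}. On the other hand, satisfiability is decidable for all universal conditions that imply transitivity \cite{MO13}, and for all universal Horn conditions \cite{MOK15}, as conjectured in \cite{HS08}.

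With more relations, Horn conditions can lead to undecidability. This is known for grammar logics, whose conditions are inclusions of compositions of relations in single relations \cite{D01,KSZ14}, although the regular grammar logics with converse are in \EXPTIME{} \cite{DN05}. Michaliszyn, Otop and Kiero\'nski \cite{MOK15} gave undecidable Horn examples with two relations. Michaliszyn \cite{M18} then showed that, for any $k\ge2$, one may also require any number of the relations to be transitive. His theorem covers local and global satisfiability and their finite versions. The construction uses transitive relations with only short paths, so it does not accommodate reflexivity or symmetry.

\smallskip
{\bf Main results.}
We strengthen the theorem of \cite{M18} to a complete classification. Each of $k\ge2$ relations may be required to have any combination of reflexivity, symmetry and transitivity. We show that, apart from four exceptional cases, there is an equality-free universal Horn formula that implies the requirements and makes all four satisfiability problems undecidable. In particular, the theorem of \cite{M18} remains true when all but one of the transitive relations are equivalences. Undecidability also occurs with two symmetric relations of which one is transitive, and with three relations that are all symmetric and transitive.

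None of the exceptions can be removed. In each of them we show that local and global satisfiability are in \EXPTIME{} for every fixed equality-free universal Horn formula. This covers any number of reflexive relations, and so any number of preorders or equivalences. The upper bounds concern arbitrary models. We leave finite satisfiability in the exceptional cases open.

\section{Preliminaries}

A \emph{frame} is a tuple $\mathcal M=\langle M,R_1,\dots,R_k\rangle$ with a nonempty set of worlds $M$ and relations $R_i\subseteq M^2$. We call a pair in $R_i$ an \emph{$i$-edge}. A \emph{structure} is a frame with a valuation of propositional variables. Modal formulas are built from variables, Boolean connectives and $\Diamond_1,\dots,\Diamond_k$, with the usual semantics, and $\square_i$ stands for $\neg\Diamond_i\neg$.

By a \emph{Horn formula} we always mean a finite conjunction of universally quantified clauses over $R_1,\dots,R_k$, without equality, each having at most one positive literal. We omit the quantifiers. For a fixed Horn formula $\Phi$, the problem $\Phi$-SAT asks whether a given modal formula holds at some world of some structure whose frame satisfies $\Phi$. The problem $\Phi$-GSAT asks whether it holds at all worlds of some such structure. The problems $\Phi$-FINSAT and $\Phi$-GFINSAT ask the same about finite structures.

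A \emph{homomorphism} of frames is a map that sends $i$-edges to $i$-edges for each $i$. The \emph{closure} $\Phi(\mathcal M)$ is the least frame on the same worlds that contains all edges of $\mathcal M$ and satisfies those clauses of $\Phi$ that have a positive literal. We call $\mathcal M$ \emph{consistent} if $\Phi(\mathcal M)\models\Phi$. By induction on the derivation of an edge, every homomorphism $\mathcal M\to\Phi(\mathcal N)$ is also a homomorphism $\Phi(\mathcal M)\to\Phi(\mathcal N)$. If such a homomorphism exists and $\mathcal N$ is consistent, then so is $\mathcal M$.

A \emph{program} is a word made of \emph{steps} $\w1,\w2,\dots$ and \emph{tests} $\tau?$, where $\tau$ is built from $\top$, $\wedge$ and diamonds. Step $i$ denotes $R_i$, the test $\tau?$ denotes the identity on the worlds satisfying $\tau$, and concatenation denotes composition. We write $x\go{\alpha}y$ if $\alpha$ relates $x$ to $y$, and call a sequence of worlds witnessing this an \emph{$\alpha$-walk}. The modalities $\dia\alpha$ and $[\alpha]$ abbreviate modal formulas in the usual way. If $\alpha$ contains a step, then $x\go\alpha y$ is an existentially quantified conjunction of atoms, so it can be used as a premise of a Horn clause.

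A \emph{domino system} $\dom=(D,D_H,D_V)$ is a finite set with two binary relations. It \emph{tiles} $\N^2$, or a torus $\mathbb Z_n^2$, if there is a map $\theta$ from that set to $D$ such that $(\theta(i,j),\theta(i+1,j))\in D_H$ and $(\theta(i,j),\theta(i,j+1))\in D_V$ for all $i,j$. By the theorem of Gurevich and Koryakov \cite{GK72}, no decidable set contains all systems that tile a torus and only systems that tile $\N^2$.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $q_i\le q_j$ with $i<j$. Finite products and finite unions of wqos are wqos. Every upward closed subset of a wqo is the upward closure of a finite set. We use two classical results about a wqo $A$.
\begin{itemize}
\item (Higman \cite{H52}.) Finite words over $A$ form a wqo, where $u\le v$ if some subsequence of $v$ is letter by letter above $u$.
\item (Kruskal \cite{K60}.) Finite ordered trees labelled in $A$ form a wqo under injective maps that preserve lowest common ancestors and the left-to-right order and send each node to a node with a greater or equal label.
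\end{itemize}

\section{Decidability of Horn multimodal logics}

A \emph{profile} is a tuple $\Theta=(\Theta_1,\dots,\Theta_k)$ of subsets of $\{\pr r,\pr s,\pr t\}$. The letters in $\Theta_i$ require $R_i$ to be reflexive, symmetric and transitive, respectively. For example, $(\pr t,\pr{rst})$ asks for a transitive relation and an equivalence. We identify a profile with the Horn formula that states its requirements. Extending the notation of \cite{M18}, let $\UHF(\Theta)$ be the set of Horn formulas over $R_1,\dots,R_k$ that imply $\Theta$.

We call a profile \emph{tame} if, up to the order of the relations, it has the same length as one of the following profiles and contains it componentwise:
\[
\text{(T1)}\ \ (\pr r,\dots,\pr r),\qquad
\text{(T2)}\ \ (\pr s,\pr r),\qquad
\text{(T3)}\ \ (\pr{st},\pr{st}),\qquad
\text{(T4)}\ \ (\pr s,\pr{rst},\pr{rst}).
\]

\begin{theorem}\label{t:main}
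Let $\Theta$ be a profile of length $k\ge2$.
\begin{enumerate}
\item If $\Theta$ is not tame, then there is $\Phi\in\UHF(\Theta)$ such that $\Phi$-SAT, $\Phi$-GSAT, $\Phi$-FINSAT and $\Phi$-GFINSAT are all undecidable.
\item If $\Theta$ is tame, then $\Phi$-SAT and $\Phi$-GSAT are in \EXPTIME{} for every $\Phi\in\UHF(\Theta)$.
\end{enumerate}
\end{theorem}

The theorem of \cite{M18} is part~1 for the profiles with all $\Theta_i\subseteq\{\pr t\}$. We derive Theorem~\ref{t:main} from two propositions.

\begin{prop}\label{p:wild}
Let $\Theta$ be one of the profiles
\[
\begin{array}{lll}
\text{\rm(W1)}\ (\pr t,\pr{rst}), &
\text{\rm(W2)}\ (\pr s,\pr{st}), &
\text{\rm(W3)}\ (\pr{st},\pr{rs},\pr{rst}),\\[2pt]
\text{\rm(W4)}\ (\pr{st},\pr{st},\pr{rst}),\quad &
\text{\rm(W5)}\ (\pr{st},\pr{rst},\pr{rst},\pr{rst}),\quad &
\text{\rm(W6)}\ (\pr{st},\pr{rt},\pr{rst}).
\end{array}
\]
There is a conjunction $\Phi$ of $\Theta$ and three Horn clauses such that from every domino system $\dom$ one can compute modal formulas $\lambda$ and $\gamma$ with the following properties.
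\begin{enumerate}
\item[\rm(i)] If $\lambda\in\Phi$-SAT or $\gamma\in\Phi$-GSAT, then $\dom$ tiles $\N^2$.
\item[\rm(ii)] If $\dom$ tiles a torus, then $\lambda\in\Phi$-FINSAT and $\gamma\in\Phi$-GFINSAT.
\end{enumerate}
\end{prop}

\begin{prop}\label{p:tame}
If $\Theta$ is one of {\rm(T1)--(T4)} and $\Phi\in\UHF(\Theta)$, then $\Phi$-SAT and $\Phi$-GSAT are in \EXPTIME.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part~2 follows from Proposition~\ref{p:tame}, since adding requirements to $\Theta$ can only shrink $\UHF(\Theta)$.

Suppose that $\Theta$ is not tame. We claim that some of its components, suitably ordered, are contained componentwise in one of (W1)--(W6). If a component contains neither $\pr r$ nor $\pr s$, then (W1) works. Assume that there is no such component. As (T1) is excluded, we may assume that $\pr s\in\Theta_1\subseteq\pr{st}$.
\begin{itemize}
\item If $k\ge4$, then (W5) works.
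\item If $k=3$, then, as (T4) is excluded, $\Theta_2$ or $\Theta_3$ is contained in $\pr{rs}$, $\pr{st}$ or $\pr{rt}$. So (W3), (W4) or (W6) works.
\item If $k=2$, then, as (T2) is excluded, $\pr s\in\Theta_2\subseteq\pr{st}$. As (T3) is excluded, one of the two components is $\pr s$. So (W2) works.
\end{itemize}
Apply Proposition~\ref{p:wild} to the selected relations, and add to $\Phi$ the requirements of $\Theta$ on the remaining ones. Property (i) is unaffected. Property (ii) is kept by interpreting the remaining relations as the identity. A decision procedure for any of the four problems would now contradict the theorem of Gurevich and Koryakov.
\end{proof}

We prove Proposition~\ref{p:wild} in Sections~\ref{s:trans}--\ref{s:pre}, and Proposition~\ref{p:tame} in Sections~\ref{s:mso} and~\ref{s:wqo}.

\subsection{A transitive relation and an equivalence}\label{s:trans}

For (W1)--(W5) we follow the usual plan, also used in \cite{MOK15,M18}. One clause closes the squares of a grid. The others connect a single world to the whole grid, in the manner of the spy points of \cite{BS95}. The work lies in finding programs that keep the two directions of the grid apart in frames that satisfy the profile.

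Let $\near(\psi)$ be a modal formula saying that $\psi$ holds at some world reachable by at most $20$ steps along the relations of the profile. Given $\dom$ and programs $H,V$, take a variable $p_d$ for each $d\in D$. Put $\tile=\bigvee_d p_d$ and
\[
\chi=\bigwedge_{d}\Big(p_d\Rightarrow\bigwedge_{d'\ne d}\neg p_{d'}\wedge\dia H\top\wedge\dia V\top\wedge[H]\!\!\bigvee_{(d,d')\in D_H}\!\!p_{d'}\wedge[V]\!\!\bigvee_{(d,d')\in D_V}\!\!p_{d'}\Big).
\]

\begin{lemma}\label{l:grid}
Consider a structure with the following property:
\begin{equation}
\text{if $x\go{HV}w$, $x\go Vz$ and $z$ has an $H$-successor, then $z\go Hw$.}\tag{$*$}
\end{equation}
If $\tile$ holds at $x_0$, and $\chi$ holds at $x_0$ and at all worlds reachable from $x_0$ by iterating $H$ and $V$, then $\dom$ tiles $\N^2$.
\end{lemma}

\begin{proof}
Each of these worlds satisfies exactly one $p_d$ and has an $H$-successor and a $V$-successor. Choose an infinite $H$-path $g(0,0),g(1,0),\dots$ from $x_0$, and let $g(i,j+1)$ be any $V$-successor of $g(i,j)$. By $(*)$ and induction on $j$, we have $g(i,j)\go Hg(i+1,j)$. The variables true at the worlds $g(i,j)$ define a tiling.
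\end{proof}

For (W1)--(W5) we take $\gamma=\chi\wedge\near(\tile)$. The part of (i) that concerns $\gamma$ then follows from $(*)$.

\begin{proof}[Proof of Proposition~\ref{p:wild} for {\rm(W1)}]
Put
\[
H_0=\w{2\,111\,2\,1\,2\,11},\qquad V_0=\w{2\,111\,2\,11\,2\,1},\qquad H=H_0\w2,\qquad V=V_0\w2 .
\]
The three clauses are
\begin{align}
x\go{HV}w\ \wedge\ x\go{VH}w'&\ \Rightarrow\ w'R_2w,\label{c:square}\\
x\go{\w{1111}}z\ \wedge\ x\go{\w1\alpha}y&\ \Rightarrow\ xR_1y\qquad\text{for }\alpha\in\{H_0,V_0\}.\label{c:spy}
\end{align}
Let $\lambda=\dia{\w{1111}}\top\wedge\dia{\w{12}}\tile\wedge[\w{12}]\chi$.

Clause \eqref{c:square} and the transitivity of $R_2$ give $(*)$. Suppose that $\lambda$ holds at $x$. By \eqref{c:spy} and the transitivity of $R_2$, the set of $\w{12}$-successors of $x$ is closed under $H$ and $V$. Lemma~\ref{l:grid} yields (i).

For (ii), take the cells of a tiled torus as worlds. Join each cell to its right neighbour by a fresh directed path whose edge labels spell $H$, and to its upper neighbour by one that spells $V$. Close the frame under $\Theta$. The relation $R_1$ is then a disjoint union of transitively closed chains. A horizontal path contains chains of lengths $3,1,2$, in this order, and a vertical path contains chains of lengths $3,2,1$. Inner worlds of chains have singleton $R_2$-classes.

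The factor $\w{111}$ can only be matched by a whole chain of length $3$. So every $H$-walk or $V$-walk starts in the $R_2$-class of a cell and enters one of the two paths leaving that cell. A $V$-walk gets stuck on a horizontal path, whose second chain is too short. An $H$-walk gets stuck on a vertical path: after one step in the second chain, neither the rest of that chain nor the third chain allows two steps. Hence $H$ relates exactly the class of each cell to the class of its right neighbour, and $V$ does the same for the upper neighbour. Thus \eqref{c:square} holds. The clauses \eqref{c:spy} hold vacuously. Make $p_d$ true exactly in the classes of the cells with tile $d$. Then $\gamma$ holds globally.

To satisfy $\lambda$, add a fresh transitively closed $R_1$-chain of length $4$, with first world $x$. Its worlds have singleton $R_2$-classes and satisfy no variables. Add also $1$-edges from $x$ to all endpoints of $H_0$-walks and $V_0$-walks. These endpoints have no $R_1$-successors, so $R_1$ stays transitive. A $\w{2111}$-walk from a new world ends in the new chain, which is too short to complete $H_0$ or $V_0$. The new worlds are not reachable from the old ones. So $H_0$ and $V_0$ denote the same relations as before, and \eqref{c:square} still holds. Only $x$ has a $\w{1111}$-successor, so \eqref{c:spy} holds by construction. Finally, $\lambda$ holds at $x$.
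\end{proof}

\subsection{Symmetric relations}\label{s:sym}

In (W2)--(W5) all relations are symmetric. We first show that their frames can represent coloured graphs.

\begin{lemma}\label{l:graphs}
Let $\Theta$ be one of {\rm(W2)--(W5)}. There are tests $\tau_0?,\dots,\tau_5?$ and a test-free palindromic program $\rho$, with last step $o$, such that the following holds, where $\sigma_j=\rho\,\tau_j?$. For every finite simple graph with vertices coloured by $0,\dots,5$, there is a finite frame satisfying $\Theta$ that has the vertices among its worlds and in which:
\begin{enumerate}
\item[\rm(G1)] a vertex satisfies $\tau_j$ if and only if it has colour $j$;
\item[\rm(G2)] adjacent vertices are related by $\rho$, and each $\sigma_j$-successor of a vertex $v$ is $v$ or a neighbour of $v$ in the graph;
\item[\rm(G3)] if $x$ satisfies $\tau_0$ and is not a vertex, then all worlds reachable from $x$ by iterating $\sigma_0,\dots,\sigma_5$ have the same $R_o$-predecessors;
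\item[\rm(G4)] every world is at most $14$ steps away from a vertex, and $\rho$ has at most $3$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=\dia{\w2}\top$ and $Q=\dia{\w{31}}\top$. Replace each edge of the graph by a fresh path that spells $\rho$. To each vertex $v$ of colour $j$ attach a fresh path $v=t_0,t_1,t_2,\dots$, its \emph{tail}, as described in the table. To \emph{flag} a world means to join it by a $3$-edge to a fresh world, its flag, which has a $1$-loop. Finally, close the frame under $\Theta$.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|l|l|p{4.2cm}}
 & $\rho$ & $\tau_j$ & tail & additions to the tail\\\hline
(W2) & $\w{11}$ & $\dia{P?\,\w1^{j+3}\,P?\,\w1^{8-j}\,P?\,\w1\,P?}\top$ & $\w1^{12}$ & $2$-loops at $t_0,t_{j+3},t_{11},t_{12}$\\
(W3) & $\w2$ & $\dia{Q?\,\w2^{j+2}\,Q?\,\w2^{7-j}\,\w1}\top$ & $\w2^9$ & $1$-loop at $t_9$; flags at $t_0,t_{j+2}$\\
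(W4) & $\w{313}$ & $\dia{(\w{23})^{j+1}\,Q?\,(\w{23})^{5-j}\,\w{21}}\top$ & $(\w{23})^6\w2$ & $1$-loop at $t_{13}$; flag at $t_{2j+2}$\\
(W5) & $\w{232}$ & $\dia{(\w{42})^j\,\w{43}\,(\w{42})^{5-j}\,\w1}\top$ & $(\w{42})^6$ & $1$-loop at $t_{12}$;\newline $3$-edge $(t_{2j+1},t_{2j+2})$
\end{tabular}
\end{center}
Property (G4) is clear, and so is the fact that a vertex of colour $j$ satisfies $\tau_j$.

Suppose that $\tau_j$ holds at a vertex or at an inner world of a path replacing an edge. Put $\ell=11,9,13,12$ in the four rows, respectively. After $\ell$ steps, the witnessing walk is at a world $t_i$ of some tail with $i\ge\ell$, for the following reasons.
\begin{itemize}
\item In (W2), only the worlds $t_{11}$ and $t_{12}$ satisfy $P\wedge\Diamond_1P$.
\item In (W3), only the flags and the worlds $t_9$ have $R_1$-successors, and no $2$-edge leads to a flag from another world.
\item In (W4), only the worlds $t_{13}$ are incident with both a $1$-edge and a $2$-edge.
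\item In (W5), only the worlds $t_{12}$ have $R_1$-successors.
\end{itemize}
The closure creates no shortcuts along tails. So the walk starts at a vertex and runs straight down its tail. The test at $t_{j+3}$, $t_{j+2}$ or $t_{2j+2}$ in the first three rows, and the step $\w3$ in the last row, force this vertex to have colour $j$. This proves (G1). It also shows that inner worlds of the paths replacing edges satisfy no $\tau_j$.

In (W2) and (W3), the $\rho$-successors of a vertex $v$ are $v$, its neighbours, and one world of its tail. That world is $t_2$, which fails $P$, or $t_1$, which fails $Q$. This gives (G2). In (W2), a world that satisfies $P$ and is not a vertex has no $\rho$-successor satisfying $P$ other than itself. The same holds in (W3) with $Q$ in place of $P$. This gives (G3).

In (W4) and (W5), the relation $R_o$ is an equivalence. The $\rho$-successors of $v$ lie in the $R_o$-classes of $v$ and of its neighbours. In these classes only the vertices satisfy any $\tau_j$, which gives (G2). A world $x$ as in (G3) is a flag or some $t_i$ with $i\ge1$. On such worlds $R_1$ consists of loops in (W4), and $R_3\subseteq R_2$ in (W5). So $\rho$ never leaves the $R_o$-class of $x$, which gives (G3).
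\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wild} for {\rm(W2)--(W5)}]
Put $H=\tau_0?\,\sigma_1\sigma_2\sigma_0$ and $V=\tau_0?\,\sigma_3\sigma_4\sigma_0$. For programs $\alpha,\beta$ that end with the same $\sigma_j$, write $\beta=\beta'\,o\,\tau_j?$ and consider the clause
\begin{equation}\label{c:redirect}
x\go\alpha w\ \wedge\ x\go{\beta'}u\ \wedge\ u\go{o\,\tau_j?}w'\ \Rightarrow\ uR_ow .
\end{equation}
It says that the last step of any $\beta$-walk from $x$ can be redirected to any $\alpha$-successor of $x$. We use it for the three pairs $(\alpha,\beta)=(HV,VH)$, $(\sigma_5,H\sigma_5)$ and $(\sigma_5,V\sigma_5)$. The first pair gives $(*)$. Let
\[
\lambda=\tau_0\wedge\tile\wedge\dia{\sigma_5}[\sigma_0]\chi',\qquad\text{where }\chi'=\chi\wedge[H]\dia{\sigma_5}\top\wedge[V]\dia{\sigma_5}\top .
\]

Suppose that $\lambda$ holds at $x_0$, and let $h$ be a $\sigma_5$-successor of $x_0$ that satisfies $[\sigma_0]\chi'$. Let $W$ be the set of worlds $y$ that satisfy $\tau_0$ and $y\go{\sigma_5}h$. It contains $x_0$. Since $\rho$ is a palindrome and all $R_i$ are symmetric, $\rho$ denotes a symmetric relation. So every $y\in W$ is a $\sigma_0$-successor of $h$ and satisfies $\chi'$. An $H$-successor or $V$-successor $y'$ of $y$ then satisfies $\tau_0$ and has a $\sigma_5$-successor. By the second or third clause, $y'\in W$. Lemma~\ref{l:grid} yields (i).

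For (ii), give the cells of a tiled torus colour $0$. Join each cell to its right neighbour through two fresh vertices of colours $1,2$, in this order, and to its upper neighbour through two fresh vertices of colours $3,4$. Add one vertex of colour $5$, adjacent to all cells. Take the frame that Lemma~\ref{l:graphs} gives for this graph. By (G1) and (G2), a cell has exactly one successor under each of $H$, $V$ and $\sigma_5$, namely its right neighbour, its upper neighbour and the vertex of colour $5$.

In each of our three clauses the premise implies that $x$ satisfies $\tau_0$. If $x$ is a vertex, then it is a cell, and $w=w'$. Otherwise $w$ and $w'$ have the same $R_o$-predecessors by (G3). In both cases $uR_ow$. So the frame satisfies $\Phi$. Make $p_d$ true exactly at the cells with tile $d$. Then $\lambda$ holds at every cell. Since every vertex is a cell or is adjacent to one, (G4) shows that $\gamma$ holds globally.
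\end{proof}

\subsection{A preorder with two symmetric relations}\label{s:pre}

For (W6) we do not close squares. We read the rows of a tiling along a single path, in alternating directions. A clause that imitates a linear context-free production links each row with the next one, in the spirit of the undecidable grammar logics \cite{D01,KSZ14}.

\begin{proof}[Proof of Proposition~\ref{p:wild} for {\rm(W6)}]
Here $R_1$ is symmetric and transitive, $R_2$ is a preorder, and $R_3$ is an equivalence. Let $Z=\dia{\w{21}}\top$ and $Q=\dia{\w{31}}\top$, and define the programs
\[
a=\w{23}\,Z?,\qquad b=\w2\,Q?\,\w{23}\,Z?,\qquad c_j=a^3\,b\,a^j\,b\,a^{2-j}\,b\quad(j=0,1,2).
\]
They all begin with $\w2$. So $xR_2y$ and $y\go{c_j}z$ imply $x\go{c_j}z$. The three clauses are
\begin{align}
z\go{c_0}x\ \wedge\ x\go{c_1c_0c_0c_1}y&\ \Rightarrow\ xR_2y,\label{c:mirror}\\
z\go{c_2}x\ \wedge\ x\go{c_j}y&\ \Rightarrow\ xR_2y\qquad\text{for }j\in\{0,1\}.\label{c:reach}
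\end{align}
We use variables $p_d^\varepsilon,q_d^\varepsilon$ for $d\in D$ and $\varepsilon\in\{+,-\}$. Let $D_H^+=D_H$ and let $D_H^-$ be its converse. Let $\xi$ be the conjunction, over all $d$ and $\varepsilon$, of
\begin{align*}
p_d^\varepsilon&\Rightarrow\dia{c_1}q_d^\varepsilon\wedge\Diamond_2\bigvee_{d'}q_{d'}^{-\varepsilon}\wedge\bigwedge_{(d,d')\notin D_V}\square_2\neg q_{d'}^{-\varepsilon},\\
q_d^\varepsilon&\Rightarrow\dia{c_0}\bigvee_{(d,d')\in D_H^\varepsilon}p_{d'}^\varepsilon .
\end{align*}
Put $\start=\bigvee_dq_d^+$, $\ \gamma=\xi\wedge\near(\start)$ and $\lambda=\dia{c_2}(\Diamond_2\start\wedge\square_2\xi)$.

\emph{Proof of {\rm(i)}.} Under either assumption there is a set of worlds that satisfy $\xi$, which is closed under $R_2$, $c_0$ and $c_1$ and contains a world satisfying $\start$. For $\gamma$, take all worlds. For $\lambda$, take the $R_2$-successors of the world witnessing $\dia{c_2}$, and use \eqref{c:reach}. We work inside this set.

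Fix $n\ge1$. A \emph{row of sign $\varepsilon$} is a sequence
\[
y_0\go{c_0}x_1\go{c_1}y_1\go{c_0}\cdots\go{c_0}x_n\go{c_1}y_n\go{c_0}x_{n+1}
\]
with tiles $d_0,\dots,d_{n+1}$ such that $x_i$ satisfies $p^\varepsilon_{d_i}$, $y_i$ satisfies $q^\varepsilon_{d_i}$, and $(d_i,d_{i+1})\in D_H^\varepsilon$. By $\xi$, every world satisfying some $q_d^\varepsilon$ begins such a row. In particular, each row is followed by a row $y'_0,x'_1,y'_1,\dots$ of the opposite sign, with tiles $d'_i$, such that $x_{n+1}R_2y'_0$.

We show by induction that $x_{n+1-i}R_2y'_i$ for $0\le i\le n$. If this holds for some $i<n$, then
\[
y_{n-i-1}\go{c_0}x_{n-i}\go{c_1}y_{n-i}\go{c_0}x_{n+1-i}\go{c_0}x'_{i+1}\go{c_1}y'_{i+1},
\]
and \eqref{c:mirror} gives $x_{n-i}R_2y'_{i+1}$. It follows that $(d_{n+1-i},d'_i)\in D_V$ for $1\le i\le n$. Take $n$ consecutive rows. Write their tiles $d_1,\dots,d_n$ from left to right for the sign $+$, and from right to left for the sign $-$. This tiles an $n\times n$ square. As $n$ was arbitrary, $\dom$ tiles $\N^2$ by K\"onig's lemma.

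\emph{Proof of {\rm(ii)}.} Let $\theta$ be a tiling of a torus. We first build a finite directed graph with edges labelled $a$ or $b$. It has distinguished vertices, called \emph{junctions}: a vertex $h$, and vertices $x(i,j,\varepsilon)$ and $y(i,j,\varepsilon)$ for each cell $(i,j)$ and sign $\varepsilon$, which we read as $\pm1$. A \emph{$c_l$-track} is a fresh path whose eight edges spell $c_l$ as a word over $\{a,b\}$. The graph consists of
\begin{itemize}
\item a $c_1$-track from each $x(i,j,\varepsilon)$ to $y(i,j,\varepsilon)$,
\item a $c_0$-track from each $y(i,j,\varepsilon)$ to $x(i+\varepsilon,j,\varepsilon)$,
\item a $c_2$-track from $h$ to $h$.
\end{itemize}
We also specify \emph{jumps}, which do not count as edges of the graph. They go from each $x(i,j,\varepsilon)$ to $y(i,j+1,-\varepsilon)$, and from $h$ to every other junction. The jump relation is transitive.

The frame contains all vertices of the graph. Each edge $e$ from $v$ to $v'$ becomes a path
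\[
v\go{\w2}e'\go{\w2}e''\go{\w3}v'
\]
with fresh worlds $e',e''$. If $e$ is labelled $b$, we also join $e'$ by a $3$-edge to a fresh world, called a \emph{mark}. We add $1$-edges between all marks, $2$-edges from every vertex to every mark, and a $2$-edge for every jump. Then we close under $\Theta$.

In this frame $Z$ holds exactly at the vertices and the marks. The formula $Q$ holds exactly at the marks and at the worlds $e'$ with $e$ labelled $b$. Hence $a$ and $b$ lead from a mark only to that mark. An $a$-walk between vertices makes at most one jump and then traverses at most one edge of the graph. A $b$-walk between vertices makes at most one jump and then traverses exactly one edge, which is labelled $b$. Every $c_l$-track carries a $c_l$-walk, and we have the following converse.

\smallskip
\emph{Claim. If a $c_l$-walk ends at a vertex, then this vertex is the end of a $c_l$-track. If, moreover, the walk starts at a junction $v$, then the track can be chosen to start at $v$ or at the target of a jump from $v$.}

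\smallskip
The factors $a$ and $b$ of such a walk all end at vertices, because they cannot leave a mark. The three factors $b$ traverse three edges labelled $b$, with at most two edges between consecutive ones. A track can be entered only at its start, and it begins with three edges labelled $a$. So these three edges are traversed in a single pass through one track, say a $c_m$-track, and are all of its edges labelled $b$. Comparing the gaps between them gives $m\le l$ and $2-m\le2-l$. So $m=l$, and the walk ends where the track does. At most three edges precede the first factor $b$. If the walk starts at a junction, they must be the first three edges of this track. This proves the claim.

We can now verify the clauses. In each of them, $x$ and $y$ are vertices or marks. If $x$ is a mark, then $y=x$. If $x$ is a vertex and $y$ is a mark, then $xR_2y$ by construction. So let both be vertices. In \eqref{c:reach}, the claim shows that $x=h$ and that $y$ is a junction, so $xR_2y$. In \eqref{c:mirror}, it shows that $x$ is some $x(i,j,\varepsilon)$ and that the factors $c_1,c_0,c_0,c_1$ end at
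\[
y(i,j,\varepsilon),\qquad x(i+\varepsilon,j,\varepsilon),\qquad x(i,j+1,-\varepsilon),\qquad y(i,j+1,-\varepsilon),
\]
respectively. There is a jump from $x$ to the last of these. Thus the frame satisfies $\Phi$.

For $d=\theta(i,j)$, make $p^\varepsilon_d$ true at $x(i,j,\varepsilon)$ and $q^\varepsilon_d$ true at $y(i,j,\varepsilon)$. Let the variables be false everywhere else. Then $\xi$ holds globally and $\lambda$ holds at $h$. Every world reaches a mark in at most three steps, and from a mark the program $\w{1323}$ leads to the end of every track. So $\gamma$ holds globally.
\end{proof}

\subsection{From well-quasi-orders to decidability}\label{s:mso}

We turn to Proposition~\ref{p:tame}. As in the unimodal case \cite{HS08,MOK15}, it is enough to consider closures of trees. We show that, for a tame profile, the closure is definable inside the tree in monadic second-order logic (MSO).

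A \emph{tree} is a countable rooted tree in which every edge leads from parent to child and has one label from $\{1,\dots,k\}$. We regard it as a frame. A \emph{pointed tree} is a finite tree with two distinguished nodes $x,y$, possibly equal. Given a profile $\Theta$, write $S\preceq T$ for pointed trees $S,T$ if there is a homomorphism $T\to\Theta(S)$ that preserves both distinguished nodes. This is a quasi-order.

\begin{lemma}\label{l:wqo}
For each of the profiles {\rm(T1)--(T4)}, the relation $\preceq$ is a wqo.
\end{lemma}

We prove the lemma in Section~\ref{s:wqo}.

\begin{proof}[Proof of Proposition~\ref{p:tame}]
We may assume that the clauses of $\Theta$ are among those of $\Phi$, so that $\Theta(S)\subseteq\Phi(S)$ for every $S$.

\emph{Tree models.} Suppose that $\varphi$ holds at a world $w$, or globally, in a structure with a frame $\mathcal M\models\Phi$. Build a tree $T$ and a homomorphism $f\colon T\to\mathcal M$ as follows. Send the root to $w$, or to any world in the global case. For every node $u$ and every subformula $\Diamond_i\psi$ of $\varphi$ true at $f(u)$, add a child of $u$ along an $i$-edge and send it to a witness. Then $T$ is consistent, and $f$ is a homomorphism $\Phi(T)\to\mathcal M$. Pull the valuation back along $f$. By induction, $u$ in $\Phi(T)$ and $f(u)$ satisfy the same subformulas of $\varphi$. So it suffices to look for models whose frame is $\Phi(T)$ for a consistent tree $T$.

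\emph{Defining the closure.} Fix $i$. The pointed trees $(T,x,y)$ such that $(x,y)$ is not an $i$-edge of $\Phi(T)$ form an upward closed set. By Lemma~\ref{l:wqo}, it is the upward closure of a finite set $B_i$. We claim that, for every tree $T$, finite or not, and all its nodes $x,y$,
\[
(x,y)\text{ is not an $i$-edge of }\Phi(T)\iff(T,x,y)\text{ maps homomorphically to $\Theta(S)$ for some }S\in B_i.
\]
The implication from right to left holds because such a map is a homomorphism $\Phi(T)\to\Phi(S)$. For the converse, write $T$ as the union of an increasing sequence of finite subtrees that contain the root, $x$ and $y$. Each of them maps to $\Theta(S)$ for some $S\in B_i$. One $S$ serves infinitely many terms of the sequence, and hence all of them. As $S$ is finite, K\"onig's lemma gives a homomorphism defined on $T$.

In the same way, there is a finite set $B_0$ of pointed trees such that $T$ is consistent if and only if $T$, pointed twice at its root, maps to $\Theta(S)$ for some $S\in B_0$.

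The existence of a homomorphism to a fixed finite frame is expressible in MSO, with one set variable for each world of the target. So there are MSO formulas, depending only on $\Phi$, which say of a tree $T$ that
\begin{itemize}
\item $\beta_0$: the tree $T$ is consistent;
\item $\beta_i(X,Y)$: the set $X$ consists of the nodes that have an $R_i$-successor in $Y$ in the frame $\Phi(T)$.
\end{itemize}

\emph{The algorithm.} Encode trees as labellings of the full binary tree by the first-child/next-sibling encoding. By Rabin's theorem (see \cite{T97}), the formulas $\beta_0,\dots,\beta_k$, together with the correctness of the encoding, translate into fixed nondeterministic parity tree automata.

Given $\varphi$, construct an automaton that guesses at each node a set of subformulas of $\varphi$ that respects the Boolean connectives. It checks that $\varphi$ is guessed at the root, for SAT, or at all nodes of the encoded tree, for GSAT. Let $X_\psi$ be the set of nodes at which $\psi$ is guessed. The automaton runs, in parallel, the automaton for $\beta_0$ and one for $\beta_i(X_{\Diamond_i\psi},X_\psi)$ for each subformula $\Diamond_i\psi$. It accepts some tree if and only if $\varphi$ has a model of the required kind.

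This automaton has size $m=2^{O(|\varphi|)}$. Its acceptance condition is a conjunction of $O(|\varphi|)$ fixed parity conditions, hence a Streett condition with $p=O(|\varphi|)$ pairs. Testing emptiness amounts to solving a Streett game, which takes time $m^{O(p)}\cdot p!$ \cite{PP06}. The total time is $2^{O(|\varphi|^2)}$.
\end{proof}

\subsection{The four tame profiles}\label{s:wqo}

It remains to prove Lemma~\ref{l:wqo}. In each case we assign to a pointed tree a code in a wqo, and show that $S\preceq T$ whenever the code of $S$ is below the code of $T$. A node is \emph{active} if it is incident with a $1$-edge.

\begin{proof}[Proof of Lemma~\ref{l:wqo} for {\rm(T1)}]
The code is the word listing the labels and directions of the edges on the path from $x$ to $y$. Codes form a wqo by Higman's lemma. Suppose that the code of $S$, of length $m$, is a subsequence of the code of $T$. Deleting the $m$ corresponding edges splits $T$ into $m+1$ components, arranged along the path from $x$ to $y$. Send the $j$-th component to the $j$-th node of the path in $S$. This is a homomorphism, since all relations of $\Theta(S)$ are reflexive.
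\end{proof}

For (T2) we need a variant of Gordeev's theorem on sequences with a gap condition \cite{G89}. We prove it through binary trees, as Uftring does for sequences of ordinals \cite{U25}. Fix a finite set of colours. A \emph{weighted word} is a sequence $\kappa_0h_1\kappa_1\dots h_m\kappa_m$, with $m\ge1$, of colours $\kappa_j$ and weights $h_j\in\N\cup\{\infty\}$. It \emph{embeds} in $\kappa'_0h'_1\kappa'_1\dots h'_n\kappa'_n$ if there are indices $0=n_0<\dots<n_m=n$ such that $\kappa_j=\kappa'_{n_j}$ for all $j$, and $h_j\le h'_l$ whenever $n_{j-1}<l\le n_j$.

\begin{lemma}\label{l:gap}
Embedding is a wqo on weighted words.
\end{lemma}

\begin{proof}
By enlarging the set of colours, we may assume that a colour also records whether it is the first or the last one in its word. Turn a word into an ordered binary tree. A single colour becomes a leaf with that label. A longer word is split at a least weight, which labels the root, and the two remaining parts give the left and right subtrees. The leaves are then $\kappa_0,\dots,\kappa_m$, in order. The lowest common ancestor of leaves $i<j$ has the label $\min(h_{i+1},\dots,h_j)$.

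Order the colours by equality and make them incomparable with the weights. An embedding of two such trees, as in Kruskal's theorem, sends leaf $j$ to a leaf $n_j$ of the same colour, and $0=n_0<\dots<n_m=n$. It sends the lowest common ancestor of leaves $j-1$ and $j$ to that of leaves $n_{j-1}$ and $n_j$. Hence $h_j\le\min(h'_{n_{j-1}+1},\dots,h'_{n_j})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:wqo} for {\rm(T2)}]
Here $R_1$ is symmetric and $R_2$ is reflexive. Let $h(v)$ be the distance from $v$ to a nearest active node in the subtree rooted at $v$, or $\infty$ if there is none.

We first observe that if $v\in T$, $s\in S$ and $h(v)\ge h(s)$, then the subtree rooted at $v$ maps to $\Theta(S)$ with $v\mapsto s$. If $h(s)=\infty$, this subtree has no $1$-edges and the constant map works. Otherwise let $d=h(s)$. There is a downward path $s=w_0,\dots,w_d$ of $2$-edges and a node $w$ joined to $w_d$ by a $1$-edge. Send a node at depth $l$ below $v$ to $w_{\min(l,d)}$ if an even number of $1$-edges separates it from $v$, and to $w$ otherwise. This is a homomorphism, since all $1$-edges of the subtree start at depth at least $d$.

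Let $z$ be the lowest common ancestor of $x$ and $y$. The \emph{skeleton} consists of the three downward paths from the root to $z$, from $z$ to $x$, and from $z$ to $y$. On such a path $v_1,\dots,v_n$, the \emph{parity} of $v_l$ is the parity of the number of $1$-edges between $v_1$ and $v_l$. Represent the path by the weighted word $\kappa_0h(v_1)\kappa_1\dots h(v_n)\kappa_n$. Here $\kappa_0$ is a fixed colour, and $\kappa_l$ records the parity of $v_l$ and, if $l<n$, the label of the edge $(v_l,v_{l+1})$. The code of a pointed tree is the triple of these words. Codes form a wqo by Lemma~\ref{l:gap}.

Suppose that the word of a path $s_1,\dots,s_m$ in $S$ embeds in the word of a path $v_1,\dots,v_n$ in $T$. Call the nodes $v_l$ with $n_{j-1}<l\le n_j$ the $j$-th \emph{block}. Since the colours agree, the edge between blocks $j$ and $j+1$ has the label of $(s_j,s_{j+1})$, and the first and last nodes of block $j$ have the parity of $s_j$. Send all nodes of block $j$ with that parity to $s_j$. If the block has other nodes, then it contains a $1$-edge, and so a node of weight $0$. Then $h(s_j)=0$, and we send those other nodes to a fixed node joined to $s_j$ by a $1$-edge. We obtain a homomorphism from the path to $\Theta(S)$ that preserves both ends and does not increase $h$.

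If the code of $S$ is below that of $T$, the three resulting maps agree at $z$ and give such a homomorphism on the whole skeleton. Our first observation extends it to the parts of $T$ that hang below the nodes of the skeleton. So $S\preceq T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:wqo} for {\rm(T3)} and {\rm(T4)}]
All relations are symmetric, so we ignore the directions of edges. Split the path from $x$ to $y$ into \emph{runs}. These are the maximal subpaths with a single label, except that in (T4) each $1$-edge is a run by itself. The \emph{corners} are $x$, $y$ and the ends of the runs. The code of a pointed tree is a word with one letter for each corner, in order. The letter records the labels of the runs that end and begin at the corner, or their absence, and some further data specified below. The letters will form a wqo, so the codes form a wqo by Higman's lemma.

Suppose that the code of $S$ is below that of $T$. This matches the corners of $S$ with some corners of $T$, which we call \emph{chosen}. Let $f$ send each chosen corner to its match. Only $x$ has no run ending at it, and only $y$ has no run beginning at it. So $f$ preserves $x$ and $y$.

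Cut $T$ at the chosen corners. That is, divide its edges into \emph{pieces}, the maximal subtrees in which chosen corners occur only as leaves. A piece contains one chosen corner or two consecutive ones. In the second case their images are the ends of a run of $S$, and the edges of the piece at both corners have the label of this run. Thus in both cases the edges of the piece at its chosen corners have one label $i$, the \emph{label of the piece}. It suffices to extend $f$ to each piece separately.

\smallskip
\emph{The profile {\rm(T3)}.} If a tree uses at most one label, then its closure is an isolated node or a clique with loops. Such pointed trees fall into finitely many $\preceq$-equivalence classes. So we may restrict attention to trees that use both labels. As $S$ is connected, each equivalence class of $R_i$ in $\Theta(S)$ then contains a node that is incident with edges of both labels. This node has both loops in $\Theta(S)$.

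The further datum of a corner is the set of labels of the edges incident with it, and letters are ordered by equality. The chosen corners of a piece with label $i$ are therefore sent into one $R_i$-class. Send all other nodes of the piece to a node of this class that has both loops. This is a homomorphism.

\smallskip
\emph{The profile {\rm(T4)}.} Here $R_1$ is symmetric and $R_2,R_3$ are equivalences. A \emph{class of sort} $i\in\{2,3\}$ is an $R_i$-class of the closure. We regard classes of different sorts as distinct, and call them \emph{adjacent} if they intersect. The \emph{height} $h(C)$ of a class $C$ is its distance, under this adjacency, from a nearest class that contains an active node, or $\infty$ if there is none. The \emph{parity} of a node is the parity of the number of $1$-edges between it and $x$. It is constant on each class.

The further data of a corner are its parity, whether it is active, and the heights of its two classes. Heights are compared by $\le$, and everything else by equality.

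Consider a piece with label $1$ and a chosen corner $v$ in it. Then $f(v)$ is active. If the piece has a second chosen corner, that corner has the opposite parity, and we let $w$ be its image. Otherwise let $w$ be any node joined to $f(v)$ by a $1$-edge. Send the nodes of the piece that have the parity of $v$ to $f(v)$, and the others to $w$. This is a homomorphism.

Now consider a piece with label $i\in\{2,3\}$. Its chosen corners have the same parity $\pi$ and are sent into one class $C_0$ of sort $i$. Let $d=h(C_0)$. The classes of sort $i$ of these corners in $T$ have height at least $d$. It is enough to find a homomorphism $g\colon T\to\Theta(S)$ that sends into $C_0$ every class of sort $i$, parity $\pi$ and height at least $d$. Indeed, we can then use $f$ on the chosen corners of the piece and $g$ on its other nodes. The edges at the chosen corners are $i$-edges, and both their ends are sent into $C_0$.

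If $d=\infty$, then $T$ has a class of infinite height. As $T$ is connected, it has no $1$-edges, and a constant map works. Otherwise take adjacent classes $C_0,C_1,\dots,C_d$ in $S$ and an active node $w_d\in C_d$. Let $C_{d+1}$ be the other class of $w_d$. Choose $w_j\in C_j\cap C_{j+1}$ for $j<d$, and a node $w$ joined to $w_d$ by a $1$-edge. For a class $C$ of $T$, let $\nu(C)$ be the one of the two numbers
\[
\max(d-h(C),0)\qquad\text{and}\qquad\max(d-h(C),0)+1
\]
for which $C_{\nu(C)}$ has the sort of $C$. The two classes of a node $u$ are adjacent, so their values of $\nu$ differ by at most $2$. They have different sorts, so the difference is odd. Hence these values are $j$ and $j+1$ for some $0\le j\le d$. Put $g(u)=w_j$ if $u$ has parity $\pi$, and $g(u)=w$ otherwise.

A class $C$ of parity $\pi$ is sent into $C_{\nu(C)}$, and a class of the other parity is sent to $w$. So $g$ preserves $2$-edges and $3$-edges. Both classes of an active node have height $0$, so for such a node $j=d$. Thus the ends of each $1$-edge are sent to $w_d$ and $w$. Finally, $\nu(C)=0$ for every class $C$ of sort $i$ and height at least $d$, as required.
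\end{proof}

\section{Discussion and conclusions}

We have determined, for every number $k\ge2$ of relations, which requirements of reflexivity, symmetry and transitivity make local and global satisfiability decidable over all classes of frames defined by equality-free universal Horn formulas. Transitivity of all relations does not suffice, as shown in \cite{M18}, whereas reflexivity of all relations does. Between these cases the answer can depend on the number of relations. A symmetric transitive relation can be combined with two equivalences, but with three of them undecidability is possible.

Our upper bound is for each fixed formula $\Phi$. The finite sets $B_i$ come from a wqo argument, and we give no procedure for computing them from $\Phi$.

We also do not know whether finite satisfiability is always decidable for tame profiles. It cannot be obtained from the finite model property, which fails already for two preorders with the clause $xR_1y\wedge yR_1x\Rightarrow xR_2y$. Indeed, the formula
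\[
\square_1\big(\Diamond_1p\wedge\Diamond_1\neg p\wedge(p\Rightarrow\square_2p)\big)
\]
holds in $\langle\N,\le,=\rangle$ when $p$ is true at the even numbers. In a finite model, a final $R_1$-cluster above the initial world would contain a world with $p$ and a world without $p$. These would be related by $R_2$, contrary to the last conjunct.

\begin{thebibliography}{99}\small

\bibitem{BS95} P.~Blackburn and J.~Seligman. Hybrid languages. \emph{Journal of Logic, Language and Information}, 4(3):251--272, 1995.

\bibitem{D01} S.~Demri. The complexity of regularity in grammar logics and related modal logics. \emph{Journal of Logic and Computation}, 11(6):933--960, 2001.

\bibitem{DN05} S.~Demri and H.~de~Nivelle. Deciding regular grammar logics with converse through first-order logic. \emph{Journal of Logic, Language and Information}, 14(3):289--329, 2005.

\bibitem{G89} L.~Gordeev. Generalizations of the one-dimensional version of the Kruskal--Friedman theorems. \emph{Journal of Symbolic Logic}, 54(1):100--121, 1989.

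\bibitem{GK72} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{HS08} E.~Hemaspaandra and H.~Schnoor. On the complexity of elementary modal logics. In \emph{STACS}, 2008. arXiv:0802.1884.

\bibitem{HS11} E.~Hemaspaandra and H.~Schnoor. A simplest undecidable modal logic. arXiv:1105.0845, 2011.

\bibitem{H52} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society (3)}, 2:326--336, 1952.

\bibitem{KMO11} E.~Kiero\'nski, J.~Michaliszyn and J.~Otop. Modal logics definable by universal three-variable formulas. In \emph{FSTTCS}, 2011.

\bibitem{KSZ14} S.~Kikot, I.~Shapirovsky and E.~Zolin. Filtration safe operations on frames. In \emph{Advances in Modal Logic 10}, 2014.

\bibitem{K60} J.~B.~Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Transactions of the American Mathematical Society}, 95:210--225, 1960.

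\bibitem{M18} J.~Michaliszyn. Elementary multimodal logics. arXiv:1809.03254, 2018.

\bibitem{M26} J.~Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.

\bibitem{MO13} J.~Michaliszyn and J.~Otop. Elementary modal logics over transitive structures. In \emph{CSL}, 2013.

\bibitem{MOK15} J.~Michaliszyn, J.~Otop and E.~Kiero\'nski. On the decidability of elementary modal logics. \emph{ACM Transactions on Computational Logic}, 17(1), article~2, 2015.

\bibitem{PP06} N.~Piterman and A.~Pnueli. Faster solutions of Rabin and Streett games. In \emph{LICS}, 2006.

\bibitem{T97} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume~3, pages 389--455. Springer, 1997.

\bibitem{U25} P.~Uftring. Maximal order types for sequences with gap condition. arXiv:2507.21877, 2025.

\end{thebibliography}
\end{document}
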